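\documentclass{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{{\rm d}}

\title{Distribution-free and minimax estimation of the probability distribution of sample maximum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study estimation of the distribution of the maximum of $m$ future observations from $n$ past ones. Moriyama (2021) derived the pointwise mean squared error of a kernel plug-in estimator for smooth distributions in the Hall, Weibull and bounded classes. We prove a version of that theorem without tail or smoothness assumptions, together with an exponential inequality that is uniform in the argument and the bandwidth, and a functional limit theorem.

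We then determine the minimax rate in the three classes, in the uniform norm and for every forecast period $m$. Let $\rho\ge0$ be the second-order parameter. If $m^{1+2\rho}=o(n)$, the plug-in estimator is optimal, with the exact constant. For longer periods its rate $m/n$ is suboptimal, typically by a power of $n$. A single semiparametric estimator, which is given neither the class nor any parameter, attains the minimax rate in all cases and the exact constant for short periods. It can be consistent when $m$ is much larger than $n$. Outside the three classes it loses only a logarithmic factor, and this loss is unavoidable.
\end{abstract}

\section{Introduction}

Flood defences, reinsurance treaties and inspection schedules are designed against the largest of many future observations. The period to be covered is often comparable to the available record, or longer. It therefore matters how accurately the law of that largest value can be learned, and for how long a period.

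Let $X_1,\dots,X_n$ be independent with distribution function $F$, and put $S:=1-F$. The target is the sample maximum distribution (SMD) $F^m$, where $m=m_n\to\infty$. Moriyama (2021) considered continuous $F$ in the Hall class, the Weibull class or the bounded class, defined respectively by
\begin{align*}
S(x)&=Ax^{-\alpha}\{1+Bx^{-\beta}+o(x^{-\beta})\} &&(x\to\infty),\\
S(x)&=\exp(-Cx^\kappa)\{1+o(1)\} &&(x\to\infty),\\
S(x)&=(x^*-x)^{-\mu}\{D+E(x^*-x)^{-\sigma}+o((x^*-x)^{-\sigma})\} &&(x\uparrow x^*).
\end{align*}
Here $\alpha,\beta,A,\kappa,C,D>0$, $\mu,\sigma<0$ and $B,E\ne0$. That paper also requires $\beta\ge1/2$, $\mu<-2$, $\sigma\le-1/2$ and $m=o(n)$. We drop these restrictions. The leading term of $S$ and the second-order parameter are
$$(G_\theta(x),\rho):=\begin{dcases}
(Ax^{-\alpha},~\beta/\alpha) &\text{for the Hall class, } \theta=(\alpha,A)\\
(\exp(-Cx^\kappa),~0) &\text{for the Weibull class, } \theta=(\kappa,C)\\
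(D(x^*-x)^{-\mu},~\sigma/\mu) &\text{for the bounded class, } \theta=(\mu,D,x^*).
\end{dcases}$$
The extreme value index $\gamma$ is $1/\alpha$, $0$ and $1/\mu$, respectively. Put $M_n:=mG_\theta(x)$.

The nonparametric estimator (NE) is $\widehat F_h^m$, where $\widehat F_h$ is the kernel distribution estimator with integrated kernel $W$ and bandwidth $h$. Theorem 1 of Moriyama (2021) states, for twice differentiable $F$ in the three classes, that NE is asymptotically normal with mean squared error (MSE)
\begin{equation}\label{source}
\E[(\widehat F_h^m(x)-F^m(x))^2]\sim e^{-2M_n}\left[\Big\{M_nh^2\frac{\xi_n}{2}\int z^2\dd W(z)\Big\}^2+\frac mnM_n\right],
\end{equation}
where $\xi_n$ is the leading term of $S''(x)/S(x)$. For $M_n$ of order one the resulting rate is $m/n$. The rate given there for the parametric estimator (PE), a generalized extreme value fit to block maxima, is $m/n+m^{-2\rho}+m^{-2}$. Neither rate is better than $m/n$. Mixtures of PE and NE were examined numerically by Moriyama (2022). Novak (2009) gave lower bounds for SMD estimation without assumptions on the tail.

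Much is known about related targets. Attaching a fitted tail to the empirical distribution goes back to Pickands (1975), Weissman (1978) and Smith (1987). Rates for a single tail probability, including the logarithmic cost of extrapolating a heavy tail, are found in Hall and Weissman (1997) and de Haan and Ferreira (2006, Chapter 4); see also Moriyama (2024). The change of behaviour of endpoint estimators at $\mu=-2$ is classical (Woodroofe 1972; Hall 1982; Smith 1987). Hall and Welsh (1984), Drees (2001) and Novak (2014) proved lower bounds for tail parameters, and the last paper also treats a high quantile. Drees and Kaufmann (1998), Grama and Spokoiny (2008) and Carpentier and Kim (2015) selected thresholds adaptively. We use several of these ideas. To our knowledge, the minimax risk for SMD in the three classes was not known, nor was an estimator attaining it.

Section 2 extends (\ref{source}) to arbitrary $F$ and gives uniform versions. Section 3 constructs an estimator that improves the rate $m/n$ for Hall and bounded tails as soon as $m$ is of larger order than $n^{1/(1+2\rho)}$. Section 4 shows that its rate cannot be improved and compares it with PE and NE. Section 5 is a discussion, and the proofs are in the Appendices. We write $\|\cdot\|$ for the supremum over $x\in\mathbb R$, $F_n$ for the empirical distribution function and $\mathbb B$ for a standard Brownian motion.

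\section{Kernel-type estimation of SMD}

Let $W$ be any distribution function. For $h\ge0$ put
$$\widehat F_h(x):=\int F_n(x-hz)\,\dd W(z),\qquad F_h(x):=\int F(x-hz)\,\dd W(z).$$
Thus $\widehat F_h(x)=n^{-1}\sum_iW((x-X_i)/h)$ for $h>0$, and $\widehat F_0=F_n$. Define
$$\Upsilon:=\E\Big[\sup_{t\ge0}e^{-2t}\mathbb B(t)^2\Big].$$

\begin{theorem}
Let $F$ be any distribution function.

{\rm(i)} For all $n\ge1$, $m\ge2$ and $\varepsilon>0$,
$$\Prob\Big(\sup_{h\ge0}\|\widehat F_h^m-F_h^m\|>\varepsilon\Big)\le4\exp\Big(-\frac{n\varepsilon^2}{500m}\Big).$$

{\rm(ii)} Suppose $F$ is continuous and $m=o(n)$. Let $h$, which may depend on the data, satisfy
\begin{equation}\label{band}
\sup_{x:\,mS(x)\le T}\int m|S(x-hz)-S(x)|\,\dd W(z)\xrightarrow{p}0\quad\text{for every }T>0.
\end{equation}
Then there are processes $\mathbb B_n$, converging weakly to $\mathbb B$ uniformly on compact intervals, such that
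$$\big\|\sqrt{n/m}\,(F_h^m-\widehat F_h^m)-e^{-mS}\,\mathbb B_n(mS)\big\|\xrightarrow{p}0 .$$
Moreover, $\E\|\widehat F_h^m-F_h^m\|^2\sim\Upsilon m/n$.

{\rm(iii)} Let $x=x_n$ and $h=h_n$ be nonrandom. Put $q:=F_h(x)$, $v:=n\mathbb V[\widehat F_h(x)]$ and $s^2:=m^2v/(nq^2)$. Suppose $v>0$, $m/(nq)\to0$ and $s=O(1)$. Then
$$\E[(\widehat F_h^m(x)-F^m(x))^2]\sim\{q^me^{s^2/2}-F^m(x)\}^2+q^{2m}e^{s^2}(e^{s^2}-1).$$
If $s\to0$, the right side is equivalent to $\{q^m-F^m(x)\}^2+q^{2m}s^2$. If also $nv\to\infty$, then $(\widehat F_h^m(x)-q^m)/(q^ms)$ converges in distribution to a standard normal variable $N$. If $s\to s_0>0$, then $\widehat F_h^m(x)/q^m$ converges in distribution to $\exp(s_0N)$.
\end{theorem}

\begin{remark}
Formula (\ref{source}) is the case $s\to0$ of (iii), after substituting the expansions used by Moriyama (2021): $F^m(x)\sim e^{-M_n}$, $v\sim M_n/m$ and $m(F(x)-q)\sim M_nh^2(\xi_n/2)\int z^2\dd W\to0$. Part (iii) also shows where (\ref{source}) stops being valid. If $mM_n/n$ has a positive limit, the limit law is lognormal and the MSE is different. A condition such as $nv\to\infty$ is needed for normality, since $n\{1-F_n(x)\}$ has a Poisson limit when $nS(x)$ converges.
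\end{remark}

\begin{remark}
By (i), estimating the bandwidth never increases the order of the stochastic error. Condition (\ref{band}) holds for $h=0$. It also holds if $W$ has bounded support, $F$ lies in a maximum domain of attraction with constants $a_m,b_m$, and $h=o_P(a_m)$. Indeed, $mS(b_m+a_my)$ then converges uniformly, to a uniformly continuous limit, on each closed half-line on which that limit is bounded. For heavy tails the bandwidth may therefore diverge.
\end{remark}

The next corollary shows that a choice of bandwidth cannot beat the rate $m/n$.

\begin{corol}
Suppose $W$ is symmetric, $m=o(n)$ and $mS(x)\to\delta\in(0,\infty)$. For every nonrandom sequence $h\ge0$,
$$\liminf_{n\to\infty}\,(n/m)\,\E[(\widehat F_h^m(x)-F^m(x))^2]>0.$$
\end{corol}

\section{Semiparametric estimation of SMD}

We first define uniform versions of the three classes. Put $\Lambda:=-\ln S$ and $\Lambda_\theta:=-\ln G_\theta$. Fix one of the three types, a parameter $\theta_0$, and numbers $\rho$, $b$, $\eta>0$ and $\underline t>0$ with $|b|\rho e^{-\rho\underline t}\le1/2$. Here $\rho=b=0$ for the Weibull type and $\rho>0$ otherwise. Let $\mathcal F_n$ be the set of continuous $F$ for which some $\theta$ with $|\theta-\theta_0|\le1/\ln n$ satisfies
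\begin{equation}\label{class}
|\Lambda_\theta(x)-\Lambda(x)-be^{-\rho\Lambda(x)}|\le\eta e^{-\rho\Lambda(x)}\quad\text{whenever }\underline t\le\Lambda(x)<\infty.
\end{equation}
Every $F$ in the three classes of Section 1 belongs to such a set for all $n$, with $\eta$ as small as we please. To see this, take $\theta_0=\theta$ and $\underline t$ large, with $b=BA^{-\rho}$ for the Hall class and $b=ED^{-1-\rho}$ for the bounded class.

Define
$$m_*:=n^{1/(1+2\rho)},\qquad k_*:=n/m_*=m_*^{2\rho},\qquad w:=m/m_*,$$
and the rate
$$R_n:=\begin{dcases}m/n&\text{for }m\le m_*\\ \min\{1,~k_*^{-1}\ln^2(ew)+R_n^*\}&\text{for }m>m_*.\end{dcases}$$
The term $R_n^*$ is the cost of an unknown endpoint. It is zero for the Hall and Weibull types. For the bounded type, with $\mu$ taken at $\theta_0$,
$$R_n^*:=\begin{dcases}
k_*^{-1}w^{2/|\mu|}&\text{for }\mu<-2\\
m/(n\ln n)&\text{for }\mu=-2\\
(m/n)^{2/|\mu|}&\text{for }-2<\mu\le-1\\
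(m/n)^2&\text{for }-1<\mu<0.
\end{dcases}$$

We now construct the estimator. Let $Z_j$ be the $2^j$th largest observation, $j\ge0$, and let $\ell:=(\ln n)^2$.

\medskip\noindent\emph{Type.} Put $i:=\lfloor(\log_2n)/4\rfloor$ and $L_n:=(Z_i-Z_{2i})/(Z_{2i}-Z_{3i})$. Select the Hall type if $L_n>\ln n$ and the bounded type if $L_n<1/\ln n$. Otherwise set $\widetilde F:=F_n$ and go to the last step.

\medskip\noindent\emph{Threshold.} Put
$$\widehat\gamma_j:=\log_2\frac{Z_j}{Z_{j+1}}\quad\text{(Hall)},\qquad
\widehat\gamma_j:=\log_2\frac{Z_j-Z_{j+1}}{Z_{j+1}-Z_{j+2}}\quad\text{(bounded)}.$$
Let $\widehat j(r)$ be the smallest $j$ with $2^j\ge\ell^3$ and $2^{j/2}|\widehat\gamma_{j+1}-\widehat\gamma_j|>r$. Set
$$J:=2\widehat j(\ell^2)-\widehat j(\ell^4),\qquad\widehat\gamma:=\widehat\gamma_J.$$
The second form of $\widehat\gamma_j$ is Pickands' (1975) estimator. Combining two stopping times to cancel the effect of $r$ is the idea of Drees and Kaufmann (1998).

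\medskip\noindent\emph{Endpoint (bounded type only).} Put $\widehat x_j:=Z_j+(Z_j-Z_{j+1})/(2^{-\widehat\gamma}-1)$ and
$$\widehat x^*:=\begin{dcases}
\widehat x_J&\text{if }\widehat\gamma+1/2>(\ln n)^{-1/2}\\
\text{the average of }\widehat x_j\text{ over }J/4\le j\le J/2&\text{if }|\widehat\gamma+1/2|\le(\ln n)^{-1/2}\\
Z_0&\text{otherwise}.
\end{dcases}$$

\noindent\emph{Tail.} Set $\widetilde F(x):=F_n(x)$ for $x<Z_J$. For $x\ge Z_J$ set
$$1-\widetilde F(x):=\frac{2^J}{n}\Big(\frac{x}{Z_J}\Big)^{-1/\widehat\gamma}\quad\text{(Hall)},\qquad
1-\widetilde F(x):=\frac{2^J}{n}\Big(\frac{\widehat x^*-x}{\widehat x^*-Z_J}\Big)_+^{-1/\widehat\gamma}\quad\text{(bounded)}.$$
If a quantity above is undefined, or the result is not a distribution function, set $\widetilde F:=F_n$.

\medskip\noindent\emph{Truncation.} With $\tau:=(500m\ln n/n)^{1/2}$, put
$$\widetilde G_m(x):={\rm median}\{F_n^m(x)-\tau,~\widetilde F^m(x),~F_n^m(x)+\tau\}.$$

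We call the distribution function $\widetilde G_m$ the semiparametric estimator (SE). It depends only on the data and on $m$.

\begin{theorem}
Suppose that the type is Weibull, or that $b\ne0$ and $\eta\le\eta_0|b|$, where $\eta_0>0$ depends only on the type, $\theta_0$ and $\rho$.

{\rm(i)} For every sequence $m\to\infty$,
$$\sup_{F\in\mathcal F_n}\E\|\widetilde G_m-F^m\|^2=O(R_n).$$

{\rm(ii)} If $m=o(m_*)$, then uniformly in $F\in\mathcal F_n$,
$$\E\|\widetilde G_m-F_n^m\|^2=o(m/n)\quad\text{and}\quad\E\|\widetilde G_m-F^m\|^2\sim\Upsilon m/n.$$

{\rm(iii)} Uniformly over all distribution functions $F$, $\E\|\widetilde G_m-F^m\|^2=O((m/n)\ln n)$.
\end{theorem}

In particular, (i) and (ii) apply to every $F$ in the three classes of Section 1, without differentiability.

\begin{remark}
The restriction on $b$ and $\eta$ is used only to locate the threshold. With the nonrandom choice $J=\lceil\log_2k_*\rceil$, the same proof gives (i) and (ii) for all $b$ and $\eta$. This includes exactly Pareto and uniform tails.
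\end{remark}

\section{Comparative study on the SMD estimators}

Fix $\delta>0$, and let $x_n$ be the point at which $mG_{\theta_0}(x_n)=\delta$. Infima below are over all estimators $\check G$ based on $X_1,\dots,X_n$.

\begin{theorem}
Let $b$ and $\eta$ be arbitrary in the definition of $\mathcal F_n$.

{\rm(i)} For every sequence $m\to\infty$,
$$\liminf_{n\to\infty}R_n^{-1}\inf_{\check G}\sup_{F\in\mathcal F_n}\E\|\check G-F^m\|^2>0.$$
Except for the bounded type with $\mu>-1$, this holds already for the MSE at the single point $x_n$.

{\rm(ii)} If $m=o(m_*)$, then
$$\liminf_{n\to\infty}\frac nm\inf_{\check G}\sup_{F\in\mathcal F_n}\E\|\check G-F^m\|^2\ge\Upsilon.$$
For the MSE at $x_n$ the same holds with $\delta e^{-2\delta}$ in place of $\Upsilon$, even if the supremum is restricted to $F$ with $mS(x_n)$ in a given neighbourhood of $\delta$.

{\rm(iii)} Let $m\le n$ and $a>0$. Let $F_0$ be continuous and let $y_n$ satisfy $F_0(y_n)=1-1/m$. If the MSE of $\check G(y_n)$ under $F_0$ is at most $n^{-a}m/n$, then its maximal MSE over all continuous $F$ is at least a constant multiple of $\min\{1,(m/n)\ln n\}$.
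\end{theorem}

Thus $R_n$ is the minimax rate, and the minimax risk is asymptotic to $\Upsilon m/n$ when $m=o(m_*)$. The constant $\delta e^{-2\delta}$ is the variance constant in (\ref{source}). Part (iii) shows that an estimator which improves on NE by a power of $n$ must pay the logarithm in Theorem 2(iii). The following corollary is read off from Corollary 1, Theorems 1--3 and the formula for $R_n$.

\begin{corol}
{\rm(i)} Let $m=o(n)$. The estimator $F_n^m$ attains the minimax rate on $\mathcal F_n$ if and only if $m^{1+2\rho}=O(n)$. If $m^{1+2\rho}/n\to\infty$, then for each $F$ in the Hall or bounded class the ratio of the MSE of SE to that of NE at $x_n$ tends to zero, for every symmetric kernel and nonrandom bandwidth.

{\rm(ii)} SMD can be estimated consistently, uniformly in $x$ and over $\mathcal F_n$, if and only if
$$\begin{dcases}
\ln m=o(n^{\beta/(\alpha+2\beta)})&\text{for the Hall type}\\
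m=o(n^{(1-\sigma)/(1+2\sigma/\mu)})&\text{for the bounded type with }\mu<-2\\
m=o(n\ln n)&\text{for the bounded type with }\mu=-2\\
m=o(n)&\text{for the Weibull type and the bounded type with }\mu>-2,
\end{dcases}$$
where $\beta=\rho\alpha$ and $\sigma=\rho\mu$.
\end{corol}

Table 1 gives the exponents of $n$ for some of the distributions studied by Moriyama (2021). The PE columns are taken from that paper, and a dash marks a case that it does not cover. For Cauchy data and $m=n^{3/4}$, for example, the MSE falls from $n^{-1/4}$ to $n^{-4/5}\ln^2n$.

\begin{table}[h]
\caption{Exponents of $n$ in the MSE, ignoring logarithms. The SE columns are minimax.}
$$\begin{array}{|l|c||ccc|ccc|c|}\hline
&&\multicolumn{3}{c|}{m=n^{1/2}}&\multicolumn{3}{c|}{m=n^{3/4}}&m=n\\
&\rho&{\rm PE}&{\rm NE}&{\rm SE}&{\rm PE}&{\rm NE}&{\rm SE}&{\rm SE}\\\hline
\text{Cauchy}&2&-1/2&-1/2&-4/5&-1/4&-1/4&-4/5&-4/5\\
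t\text{, 3 degrees of freedom}&2/3&-1/2&-1/2&-4/7&-1/4&-1/4&-4/7&-4/7\\
\text{Burr, }\alpha=3,\ \beta=1&1/3&-1/3&-1/2&-1/2&-1/4&-1/4&-2/5&-2/5\\
\text{Weibull}&0&\text{--}&-1/2&-1/2&\text{--}&-1/4&-1/4&0\\
\text{inv.\ Burr, }\mu=-6,\ \sigma=-2&1/3&-1/3&-1/2&-1/2&-1/4&-1/4&-7/20&-4/15\\
\text{inv.\ Burr, }\mu=-1,\ \sigma=-2&2&\text{--}&-1/2&-4/5&\text{--}&-1/4&-1/2&0\\\hline
\end{array}$$
\end{table}

\section{Conclusion and Discussion}

The choice between a nonparametric and a model-based estimator of SMD is governed by $m^{1+2\rho}/n$. When this ratio tends to zero, the tail model adds nothing to first order. When it tends to infinity, extrapolation from about $k_*$ upper order statistics is optimal, supplemented by the largest observations if $\mu\ge-2$. SE makes this choice automatically. It thereby provides a semiparametric estimator of the kind asked for in the discussion of Moriyama (2021).

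The results have limits. The exact constant is obtained only for $m=o(m_*)$. The tuning constants of SE were chosen to simplify the proofs, and we make no claim about small samples. The lower bound for the Weibull type uses the fact that this class puts no rate on its remainder, so faster rates may be possible in its subclasses.

\section*{Appendices: Proofs}

The letters $c$ and $K$ denote positive constants that may change from line to line. We write $\lesssim$ for inequality up to a constant and $\asymp$ for inequality in both directions. In the proofs of Theorems 2 and 3, $n$ is large and all bounds are uniform over $\mathcal F_n$.

\bigskip\noindent\textbf{Proof of Theorem 1(i)}

Write $X_i=F^{-1}(1-U_i)$ with independent uniform $U_i$, and let $\Gamma_n(p):=n^{-1}\#\{i:U_i<p\}$. Then $1-F_n=\Gamma_n(S)$. For real $u\ge2$ put
$$\Delta(u):=\sup_{0\le p\le1}\frac{|\Gamma_n(p)-p|}{p+1/u}.$$
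The process $\Gamma_n(p)/p$ is a reverse martingale and $(\Gamma_n(p)-p)/(1-p)$ is a martingale (Shorack and Wellner 1986, Chapter 3). Apply Doob's inequality to their exponentials, on $p\ge1/u$ and on $p\le1/u$ respectively. The Chernoff bound for the binomial variable $n\Gamma_n(1/u)$, with relative deviations $y$ and $y/2$, gives
\begin{equation}\label{delta}
\Prob(\Delta(u)>y)\le2e^{-ny^2/(3u)}+2e^{-ny^2/(12u)}\le4e^{-ny^2/(12u)}\qquad(0<y\le1).
\end{equation}
Integrate $|F_n-F|\le\Delta(m)(S+1/m)$ against the kernel. For all $h$ and $x$ simultaneously,
$$|\widehat F_h(x)-F_h(x)|\le\Delta(m)\{1-F_h(x)+1/m\}.$$
Suppose $p,\widehat p\in[0,1]$ and $|\widehat p-p|\le y(p+1/m)$ with $y\le1/2$. Then $m\min(p,\widehat p)\ge(mp-1)/2$. The mean value theorem and $(1-z)^{m-1}\le e^{1-mz}$ give
\begin{equation}\label{power}
|(1-\widehat p)^m-(1-p)^m|\le e^{3/2}y(1+mp)e^{-mp/2}\le6y.
\end{equation}
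The bound $6y$ is trivial for $y>1/2$. Hence $\sup_h\|\widehat F_h^m-F_h^m\|\le\min\{1,6\Delta(m)\}$, and (i) follows from (\ref{delta}).

\bigskip\noindent\textbf{Proof of Theorem 1(ii)}

Put $\mathbb B_n(t):=\sqrt{nm}\{\Gamma_n(t/m)-t/m\}$ for $0\le t\le m$. This is the uniform tail empirical process. Since $m\to\infty$ and $n/m\to\infty$, it converges weakly to $\mathbb B$ on compact intervals (de Haan and Ferreira 2006, Chapter 5). Also $|\mathbb B_n(t)|\le D_n(1+t)$, where $D_n:=\sqrt{n/m}\,\Delta(m)=O_P(1)$.

Fix $T\ge1$ and $a\in(0,1)$. Let $\omega_n(a)$ be the modulus of continuity of $\mathbb B_n$ on $[0,T+1]$. For $t\le T$ and all $t'$,
$$|\mathbb B_n(t')-\mathbb B_n(t)|\le\omega_n(a)+D_n(3+2T)|t'-t|/a.$$
Take $t=mS(x)$ and $t'=mS(x-hz)$, and integrate in $z$. Use (\ref{band}), and let $n\to\infty$ and then $a\to0$. Uniformly on $\{x:mS(x)\le T\}$ we obtain
$$\sqrt{nm}\,(F_h-\widehat F_h)(x)=\mathbb B_n(t)+o_P(1),\qquad m\{1-F_h(x)\}=t+o_P(1).$$
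The mean value theorem gives the asserted approximation on this set.

On the complement, continuity of $F$ and monotonicity give $m(1-F_h)\ge T-o_P(1)$. By (\ref{power}), with probability tending to one, both $\sqrt{n/m}\,|F_h^m-\widehat F_h^m|$ and $e^{-t}|\mathbb B_n(t)|$ are at most $KD_n(1+T)e^{-T/2}$ there. Letting $T\to\infty$ proves the approximation.

The range of $mS$ contains $(0,m)$, so $\sqrt{n/m}\,\|\widehat F_h^m-F_h^m\|$ converges in distribution to $\sup_te^{-t}|\mathbb B(t)|$. Its square is uniformly integrable by (i).

\bigskip\noindent\textbf{Proof of Theorem 1(iii)}

Put $Z:=m(\widehat F_h(x)-q)/q$, so that $\widehat F_h^m(x)/q^m=(1+Z/m)^m\le e^Z$. The variable $Z$ has variance $s^2$ and is a sum of independent centred terms bounded by $u:=m/(nq)\to0$. Since $e^y\le1+y+y^2(1+|y|)/2$ for $|y|\le1$,
\begin{equation}\label{mgf}
\E e^{\lambda Z}\le\exp\{\lambda^2s^2(1+|\lambda|u)/2\}\qquad(|\lambda|u\le1).
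\end{equation}
By Lindeberg's theorem, $Z/s$ is asymptotically standard normal whenever $u/s=(nv)^{-1/2}\to0$. Passing to subsequences, we may assume that $s$ converges.

Suppose $s\to s_0>0$. Then $(1+Z/m)^m$ converges in distribution to $e^{s_0N}$, and its third moment is bounded by (\ref{mgf}). Its mean and variance therefore converge to $e^{s_0^2/2}$ and $e^{s_0^2}(e^{s_0^2}-1)>0$. This proves the claims in this case.

Suppose $s\to0$, and put $r:=(1+Z/m)^m-1-Z$. Taylor's theorem gives $|r|\le Z^2e^{|Z|}/2$, so $r^2\lesssim\cosh3Z-1-9Z^2/2$. By (\ref{mgf}), $\E r^2\lesssim s^2u+s^4=o(s^2)$. With $d:=1-F^m(x)/q^m$ we have
$$\{\widehat F_h^m(x)-F^m(x)\}/q^m=d+Z+r,\qquad\E(d+Z)^2=d^2+s^2.$$
Minkowski's inequality shows that the MSE is equivalent to $q^{2m}(d^2+s^2)$. The general formula in (iii) is equivalent to this as well. Normality follows from $r=o_P(s)$.

\bigskip\noindent\textbf{Proof of Corollary 1}

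Pass to a subsequence along which $m(1-q)\to\delta'\in[0,\infty]$. Since $v\le1-q$ and $m=o(n)$, Chebyshev's inequality gives $\widehat F_h^m(x)\to e^{-\delta'}$ in probability. If $\delta'\ne\delta$, the MSE is bounded away from zero.

Let $\delta'=\delta$. An observation exceeding $x$ contributes at least $1/(2n)$ to $1-\widehat F_h(x)$, by symmetry. Hence $S(x)/4-(1-q)^2\le v\le1-q$. Thus $s^2\asymp m/n$, and Theorem 1(iii) applies.

\bigskip\noindent\textbf{Proof of Theorem 2}

Part (iii) follows from $\|\widetilde G_m-F_n^m\|\le\tau$ and Theorem 1(i). Projection onto an interval is a contraction, so
$$\|\widetilde G_m-F^m\|\le\|\widetilde F^m-F^m\|+(\|F_n^m-F^m\|-\tau)_+.$$
The last term vanishes if $m>n$. Otherwise its second moment is at most $2000m/n^2=O(1/n)$ by Theorem 1(i). Since $nR_n\to\infty$, it suffices for (i) to bound the risk of $\widetilde F^m$. We may assume $R_n<1$. For the bounded type this implies $m\le n^K$.

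\medskip\noindent\emph{Step 1: order statistics and the type.}
Put $T_j:=\Lambda(Z_j)$, $t_j:=\ln(n/2^j)$ and $\zeta_j:=T_j-t_j$. By R\'enyi's representation, jointly in $j$,
$$T_j=\sum_{k=2^j}^nE_k/k,$$
with independent standard exponential $E_k$. Hence $0\le\E\zeta_j\le2^{-j}$. The inequality $-\ln(1-y)-y\le y^2$ for $|y|\le1/2$ gives
\begin{equation}\label{renyi}
\E\exp(2^{j/2}|\zeta_j|/2)\le2e.
\end{equation}
Let $\Omega$ be the event that $|\zeta_j|\le\ell2^{-j/2}$ for all $j$ and, if $\rho>0$, that $\Delta(m_*)\le1$. By (\ref{delta}) and (\ref{renyi}), $\Prob(\Omega^c)=o(n^{-2})$. The loss is bounded, so we work on $\Omega$, and all expectations below are restricted to $\Omega$.

The inverse $Q_\theta(t)$ of $\Lambda_\theta$ is $(Ae^t)^\gamma$, $(t/C)^{1/\kappa}$ or $x^*-(De^t)^\gamma$ for the three types. By (\ref{class}),
$$Z_{ki}=Q_\theta\big((1-k/4)\ln n+O(1)\big)\qquad(k=1,2,3).$$
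Thus $L_n\asymp n^{\gamma/4}$ for the Hall and bounded types, and $L_n\asymp1$ for the Weibull type. The type is therefore selected correctly. For the Weibull type $\widetilde G_m=F_n^m$ on $\Omega$, and (i) and (ii) follow from Theorem 1. From now on $\rho>0$.

\medskip\noindent\emph{Step 2: the threshold.}
Put $e_j:=\Lambda_\theta(Z_j)-t_j$ and $u_j:=(2^j/n)^\rho$. Uniformly for $\ell^3\le2^j\le8k_*\ell^{10}$, condition (\ref{class}) gives
\begin{equation}\label{ej}
|e_j-\zeta_j-bu_j|\le(\eta+o(1))u_j,
\end{equation}
and in particular $e_j\to0$. For the Hall type, $\widehat\gamma_j-\gamma=\gamma(e_j-e_{j+1})/\ln2$. For the bounded type put $a:=2^{-\gamma}>1$ and $d_j:=(De^{t_j})^\gamma$. Then $x^*-Z_{j+k}=d_ja^ke^{\gamma e_{j+k}}$, and so
$$\widehat\gamma_j-\gamma=\log_2\frac{ae^{\gamma e_{j+1}}-e^{\gamma e_j}}{ae^{\gamma e_{j+2}}-e^{\gamma e_{j+1}}}.$$
In both cases $\widehat\gamma_j-\gamma$ is a smooth function of $(e_j,e_{j+1},e_{j+2})$ that vanishes at the origin. Its derivative there in the direction $(1,2^\rho,4^\rho)$ is
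$$\omega=\frac{\gamma(1-2^\rho)}{\ln2}\quad\text{(Hall)},\qquad\omega=\frac{\gamma(1-2^\rho)(a2^\rho-1)}{(a-1)\ln2}\quad\text{(bounded)}.$$
Both values are bounded away from zero. By (\ref{ej}), for $\ell^3\le2^j\le k_*\ell^{10}$,
$$\widehat\gamma_{j+1}-\widehat\gamma_j=(2^\rho-1)\omega bu_j+O\big(\ell2^{-j/2}+(\eta+o(1))u_j\big),$$
where the implied constant depends only on $\theta_0$ and $\rho$.

Let $j_*:=\log_2k_*$, so that $2^{j/2}u_j=2^{(j-j_*)(\rho+1/2)}$. For $\eta_0$ small enough,
$$c\,2^{(j-j_*)(\rho+1/2)}-K\ell\le2^{j/2}|\widehat\gamma_{j+1}-\widehat\gamma_j|\le K2^{(j-j_*)(\rho+1/2)}+K\ell.$$
It follows that $\widehat j(r)=j_*+(\log_2r)/(\rho+1/2)+O(1)$ for $r=\ell^2$ and $r=\ell^4$. Both values lie in the range considered. Hence $|J-j_*|\le K_0$ for a constant $K_0$.

Put $\epsilon:=k_*^{-1/2}+\max_{|j-j_*|\le K_0+2}|\zeta_j|$. Since $u_J\asymp k_*^{-1/2}$, (\ref{renyi}) and (\ref{ej}) give
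\begin{equation}\label{eps}
|e_J|+|e_{J+1}|+|\widehat\gamma-\gamma|\lesssim\epsilon,\qquad\epsilon\lesssim\ell k_*^{-1/2},\qquad\E\epsilon^2\lesssim k_*^{-1}.
\end{equation}
Also $S(Z_J)\asymp2^J/n\asymp1/m_*$.

\medskip\noindent\emph{Step 3: below the threshold.}
For $x<Z_J$ we have $\widetilde F=F_n$. If $m\le m_*$, Theorem 1(i) bounds the squared uniform error in this region by $O(m/n)$ in mean. Let $m>m_*$. Here $S(x)\gtrsim1/m_*$, so $|F_n-F|\le K\Delta(m_*)S$. By (\ref{power}) the uniform error is $O(\Delta(m_*))$. Its second moment is $O(1/k_*)$ by (\ref{delta}).

\medskip\noindent\emph{Step 4: above the threshold, with the true endpoint.}
Let $\overline F$ be defined like $\widetilde F$, but with $x^*$ in place of $\widehat x^*$. For the Hall type $\overline F=\widetilde F$. For the bounded type $\overline F=F=1$ on $[x^*,\infty)$. For any other $x\ge Z_J$, put $y:=\Lambda_\theta(x)-\Lambda_\theta(Z_J)\ge0$. Then
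$$-\ln(1-\overline F(x))=t_J+y\gamma/\widehat\gamma,\qquad\Lambda(x)=t_J+y+O(\epsilon).$$
These two numbers differ by $O(\epsilon(1+y))$, and both exceed $t_J+y/2-1$.

The function $H(t):=(1-e^{-t})^m$ satisfies $H'(t)\le e\,\phi(t-\ln m)$, where $\phi(z):=\exp(-z-e^{-z})$. Since $\ln m-t_J=\ln w+O(1)$, the mean value theorem gives
\begin{equation}\label{tail}
\sup_{x\ge Z_J}|\overline F^m-F^m|\lesssim\epsilon\sup_{t\ge t_J-1}(2+t-t_J)\phi(t-\ln m)\lesssim\epsilon\times\begin{dcases}w&\text{for }w\le1\\ \ln(ew)&\text{for }w>1.\end{dcases}
\end{equation}
For $w\le1$ we used $\phi(z)\le e^{-z}$, and for $w>1$ the boundedness of $(1+|z|)\phi(z)$. The second moment is $O(w\,m/n)$ in the first case and $O(k_*^{-1}\ln^2(ew))$ in the second. This proves (i) for the Hall type.

\medskip\noindent\emph{Step 5: the estimated endpoint.}
Let $g:=1/|\mu|$ at $\theta_0$, and let $\nu:=-1/\widehat\gamma$. Both $|\gamma|$ and $1/\nu$ equal $g+O(1/\ln n)$. They may therefore be replaced by $g$, up to constant factors, in powers of numbers between $n^{-K}$ and $n^K$. The three cases in the definition of $\widehat x^*$ occur for $g<1/2$, $g=1/2$ and $g>1/2$, respectively.

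Put $\lambda:=(\widehat x^*-x^*)/(x^*-Z_J)$. We show below that $\lambda\to0$ in each case. For $x\ge Z_J$ let
$$z:=\frac{x^*-x}{x^*-Z_J},\qquad\widehat z:=\frac{\widehat x^*-x}{\widehat x^*-Z_J}.$$
Then $\widehat z-z=\lambda(1-z)/(1+\lambda)=\lambda(1-\widehat z)$, whence $|\widehat z_+-z_+|\le2|\lambda|$. We have $\widetilde F^m=\Psi(\widehat z_+)$ and $\overline F^m=\Psi(z_+)$, where $\Psi(z):=(1-2^Jz^\nu/n)^m$ on $[0,1]$.

If $\nu\ge1$, then $|\Psi'(z)|\lesssim wz^{\nu-1}e^{-cwz^\nu}\lesssim\min(w,w^{1/\nu})$. If $\nu<1$, then $|\Psi(z)-\Psi(z')|\lesssim w|z-z'|^\nu$. Hence
\begin{equation}\label{end}
\mathcal E:=\|\widetilde F^m-\overline F^m\|\lesssim\begin{dcases}\min(w,w^g)|\lambda|&\text{if }\nu\ge1\\ w|\lambda|^\nu&\text{if }\nu<1.\end{dcases}
\end{equation}
With $\widehat a:=2^{-\widehat\gamma}$, direct substitution gives
\begin{equation}\label{xj}
\widehat x_j-x^*=(x^*-Z_j)\,\frac{ae^{\gamma(e_{j+1}-e_j)}-\widehat a}{\widehat a-1}.
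\end{equation}

\emph{Case $g<1/2$.} By (\ref{eps}) and (\ref{xj}), $|\lambda|\lesssim\epsilon$. Thus $\E\mathcal E^2\lesssim\min(w,w^g)^2/k_*$.

\emph{Case $g=1/2$.} Here $d_j\asymp(2^j/n)^{1/2}$. For $J/4\le j\le J/2$, expand (\ref{xj}) using (\ref{ej}) and (\ref{eps}):
$$\widehat x_j-x^*=\frac{a\gamma}{a-1}d_j(\zeta_{j+1}-\zeta_j)+O\big(d_j(\ell^22^{-j}+\ell k_*^{-1/2})\big).$$
The remainder is $O(n^{-1/2}\ell^2k_*^{-1/8})$. Since $x^*-Z_J\asymp m_*^{-1/2}$, we get $|\lambda|\lesssim\ell k_*^{-1/2}\to0$.

Under the unrestricted law, the variables $d_j(\zeta_{j+1}-\zeta_j)$ are independent by R\'enyi's representation. Their variances are $O(1/n)$, and in this range of $j$ their means are $O(n^{-1/2}k_*^{-1/8})$. For each fixed value that $J$ can take on $\Omega$, the average has $\asymp\ln n$ terms and so has second moment $O(1/(n\ln n))$. There are boundedly many such values, and we sum over them. This gives $\E\lambda^2\lesssim1/(k_*\ln n)$. Hence $\E\mathcal E^2\lesssim w/(k_*\ln n)=m/(n\ln n)$.

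\emph{Case $g>1/2$.} Put $U:=nS(Z_0)$, so that $\Prob(U>y)\le e^{-y}$. Comparing $Z_0$ with $Z_j$ for $2^j\asymp\ell^3$ shows $U\lesssim\ell^3$ on $\Omega$. By (\ref{class}), $|\lambda|\lesssim\{(1+U)/k_*\}^g\to0$. As $w/k_*=m/n$, (\ref{end}) gives $\mathcal E\lesssim\{(1+U)m/n\}^g$ if $\nu\ge1$, and $\mathcal E\lesssim(1+U)m/n$ if $\nu<1$. The first alternative holds if $g<1$, the second holds if $g>1$, and the two bounds agree if $g=1$. Thus $\E\mathcal E^2\lesssim(m/n)^{2\min(g,1)}$.

In all cases $\E\mathcal E^2$ is $O(R_n^*)$ for $m>m_*$, is $O(m/n)$ for $m\le m_*$, and is $o(m/n)$ for $m=o(m_*)$. This completes the proof of (i).

\medskip\noindent\emph{Step 6: the exact constant.}
Let $m=o(m_*)$, so that $w\to0$. By (\ref{tail}) and Step 5, $\E\sup_{x\ge Z_J}|\widetilde F^m-F^m|^2=o(m/n)$. For $x\ge Z_J$ we have $S\lesssim1/m_*$, so
$$|F_n^m-F^m|\le m|F_n-F|\lesssim w\Delta(m_*).$$
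The second moment of this bound is $O(w^2/k_*)=o(m/n)$. Since $\widetilde F=F_n$ below $Z_J$ and $|\widetilde G_m-F_n^m|\le|\widetilde F^m-F_n^m|$, the first claim of (ii) follows. The second follows from Theorem 1(ii) with $h=0$, because the law of $\|F_n^m-F^m\|$ is the same for all continuous $F$.

\bigskip\noindent\textbf{Proof of Theorem 3(i)}

Put $\varphi(t):=t+be^{-\rho t}$ for $t\ge\underline t$, and continue $\varphi$ with slope one on $[0,\underline t]$. It is strictly increasing. Let $V:=\varphi(T)$, where $T$ is standard exponential. The density $p$ of $V$ satisfies $p(v)\sim e^{-v}$ and $(\ln p)'(v)\to-1$ as $v\to\infty$.

For a continuous strictly increasing function $\Lambda_\dagger$, let $F_\dagger$ be the law of $\Lambda_\dagger^{-1}(V)$. Its cumulative hazard $\Lambda$ satisfies $\varphi(\Lambda)=\Lambda_\dagger$. So (\ref{class}) holds if $|\Lambda_\theta-\Lambda_\dagger|\le ce^{-\rho\Lambda_\dagger}$ with $c$ small. The choice $\Lambda_\dagger=\Lambda_{\theta_0}$ defines $F_0\in\mathcal F_n$.

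We use the coordinate $v=\Lambda_{\theta_0}(x)$ and write $\Lambda_\dagger=v+\psi(v)$, where $\psi$ will vanish except at large $v$. In this coordinate $F_\dagger$ has density $p(v+\psi(v))(1+\psi'(v))$. Suppose $|\psi|+|\psi'|\le1/2$ on $v\le v_1$. There the density ratio to $F_0$ is $1+O(|\psi|+|\psi'|)$, and both laws give mass $O(e^{-v_1})$ to the remaining region. The squared Hellinger distance therefore satisfies
\begin{equation}\label{hel}
d_H^2(F_0,F_\dagger)\lesssim\int^{v_1}(\psi^2+\psi'^2)e^{-v}\dd v+e^{-v_1}.
\end{equation}
Further, $F_\dagger^m=H(\varphi^{-1}(\Lambda_\dagger))$, and $(H\circ\varphi^{-1})'(\ln m+z)\to\phi(z)$ locally uniformly. The point $x_n$ has coordinate $v_n:=\ln(m/\delta)$. By monotonicity,
\begin{equation}\label{sep}
|F_\dagger^m(x_n)-F_0^m(x_n)|\gtrsim\min\{1,|\psi(v_n)|\}.
\end{equation}
We use Le Cam's two-point bound (Tsybakov 2009, Theorem 2.2). If $nd_H^2(F_0,F_\dagger)=O(1)$, the larger of the two MSEs of any estimator of a real functional is at least a constant times the squared difference of the two values of the functional. We apply it to three alternatives.

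\medskip\noindent\emph{(a) A local perturbation.} Let $\psi_0$ be smooth and compactly supported, with $\psi_0(0)=1$. Take
$$\psi(v)=c\min\{(m/n)^{1/2},m^{-\rho}\}\,\psi_0(v-v_n).$$
For small $c$, $F_\dagger\in\mathcal F_n$ with $\theta=\theta_0$, and $nd_H^2=O(1)$ by (\ref{hel}). By (\ref{sep}) the minimax MSE is $\gtrsim\min(m/n,m^{-2\rho})$. This is of order $R_n$ for the Weibull type, and for all types when $m\le Km_*$.

\medskip
We may now assume $\rho>0$ and $v_n\ge v_*+2$, where $v_*:=\ln m_*$. The next two alternatives change the parameter beyond the level $v_*$, as in Hall and Welsh (1984) and Novak (2014). Given $\theta_1$, put $\pi(v):=\Lambda_{\theta_1}(x)-v$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Set $\Lambda_\dagger:=v+\chi(v-v_*)\pi(v)$ for $v\le v_*+1$, and $\Lambda_\dagger:=\Lambda_{\theta_1}$ beyond that point. Suppose
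\begin{equation}\label{glue}
|\pi(v)|+|\pi'(v)|\le c\,k_*^{-1/2}(2+v_*-v)\qquad(v\le v_*+1)
\end{equation}
with $c$ small. Then $\Lambda_\dagger$ is strictly increasing. Since $k_*^{-1/2}=e^{-\rho v_*}$ and $(2+y)e^{-\rho y}$ is bounded for $y\ge-1$, condition (\ref{class}) holds with $\theta=\theta_1$.

\medskip\noindent\emph{(b) A change of index.} Take $\pi(v)=ck_*^{-1/2}(v-v_*)$. This multiplies $\alpha$ or $\mu$ by $1+ck_*^{-1/2}$ and changes $\ln A$ or $\ln D$ by $O(k_*^{-1/2}\ln n)$. Hence $|\theta_1-\theta_0|\le1/\ln n$, and (\ref{glue}) holds. With $v_1=\ln n$, (\ref{hel}) gives $d_H^2\lesssim k_*^{-1}e^{-v_*}+1/n=2/n$. By (\ref{sep}) the minimax MSE is $\gtrsim\min\{1,k_*^{-1}\ln^2(ew)\}$.

\medskip\noindent\emph{(c) A change of endpoint.} For the bounded type, with $g=1/|\mu|$, increase $x^*$ by $(De^{v^\circ})^{-g}$, where
$$e^{-gv^\circ}:=c\times\begin{dcases}k_*^{-1/2}m_*^{-g}&\text{for }g<1/2\\(n\ln n)^{-1/2}&\text{for }g=1/2\\n^{-g}&\text{for }g>1/2.\end{dcases}$$
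The shift is $o(1/\ln n)$, and $\pi(v)=\mu\ln(1+e^{g(v-v^\circ)})$. Thus $|\pi|+|\pi'|\lesssim e^{g(v-v^\circ)}$. In each case $e^{g(v_*-v^\circ)}\le ck_*^{-1/2}$, which gives (\ref{glue}) for small $c$. With $v_1=v^\circ-K$, (\ref{hel}) yields
$$d_H^2\lesssim\int_{v_*}^{v^\circ}e^{2g(v-v^\circ)-v}\dd v+e^{-v^\circ}.$$
In the three cases the right side is of order $e^{2g(v_*-v^\circ)-v_*}$, $e^{-v^\circ}\ln n$ and $e^{-v^\circ}$, respectively. Each of these is $O(1/n)$.

By (\ref{sep}) the minimax MSE at $x_n$ is $\gtrsim\min\{1,m^{2g}e^{-2gv^\circ}\}$. This is of order $\min(1,R_n^*)$ when $g\le1$. When $g>1$, use the original endpoint $x^*$ instead of $x_n$. There $F_0^m=1$ and $\Lambda_\dagger=v^\circ$, so $1-F_\dagger(x^*)\asymp1/n$. The two values of SMD differ by $\gtrsim\min(1,m/n)$, which again gives $\min(1,R_n^*)$.

The largest of the bounds (a)--(c) is of order $R_n$, which proves (i).

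\bigskip\noindent\textbf{Proof of Theorem 3(ii)}

For $\psi_0\in C_c^\infty(\mathbb R)$ take $\psi(v)=\sqrt{m/n}\,\psi_0(v-\ln m)$ in the construction above. Since $\sqrt{m/n}=o(m^{-\rho})$, we have $F_\dagger\in\mathcal F_n$ for large $n$. Also $m\{1-F_\dagger(x_n)\}\to\delta$.

The likelihood ratio of one observation has mean one under $F_0$. It equals one unless $z=v-\ln m$ lies in the support of $\psi_0$. On that set it equals
$$1+\sqrt{m/n}\,\{\psi_0'(z)-\psi_0(z)+o(1)\}$$
uniformly, and the density of $z$ is $(1+o(1))e^{-z}/m$. Expanding the logarithm and applying Lindeberg's theorem shows that the experiments are locally asymptotically normal, with squared norm
$$\langle\psi_0,\psi_0\rangle=\int(\psi_0'-\psi_0)^2e^{-z}\dd z=\int\psi_0'^2e^{-z}\dd z.$$
The derivatives of functions in $C_c^\infty$ are dense in $L^2(e^{-z}\dd z)$. Indeed, a function orthogonal to all of them is a multiple of $e^z$, and $e^z$ is not in that space. Hence $z\mapsto e^{\min(z,z_0)}$ belongs to the completion, and its inner product with $\psi_0$ is $\psi_0(z_0)$.

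Fix $\delta_k=e^{-z_k}$ for $k=1,\dots,d$, and let $mG_{\theta_0}(x_{n,k})=\delta_k$. Then
$$\sqrt{n/m}\,(F_\dagger^m-F_0^m)(x_{n,k})\to\phi(z_k)\psi_0(z_k)=\langle\psi_0,f_k\rangle,\qquad f_k(z):=\phi(z_k)e^{\min(z,z_k)}.$$
We apply the local asymptotic minimax theorem (van der Vaart and Wellner 1996, Theorem 3.11.5) with the loss $\max_ky_k^2$. For locally asymptotically normal experiments and a parameter with these derivatives, it bounds the limiting maximal normalized risk of any estimator below by $\E\max_kY_k^2$. Here $Y$ is centred normal with covariances $\langle f_k,f_l\rangle$. In our case
$$\langle f_k,f_l\rangle=\phi(z_k)\phi(z_l)e^{\min(z_k,z_l)}=e^{-\delta_k-\delta_l}\min(\delta_k,\delta_l),$$
so $Y$ has the law of $(e^{-\delta_k}\mathbb B(\delta_k))_k$. Taking $d=1$ gives $\delta e^{-2\delta}$. Letting $\{\delta_k\}$ increase to a dense subset of $(0,\infty)$ gives $\Upsilon$, by monotone convergence.

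\bigskip\noindent\textbf{Proof of Theorem 3(iii)}

This is the constrained risk argument of Brown and Low (1996). Put $\varepsilon^2:=\min\{1,am\ln n/(4n)\}$. Let $F_1$ have density $1+\varepsilon$ with respect to $F_0$ on $(y_n,\infty)$, and density $1-\varepsilon/(m-1)$ elsewhere. Then $|F_1^m(y_n)-F_0^m(y_n)|\gtrsim\varepsilon$.

Under $F_0$, the likelihood ratio of the sample has second moment $\{1+\varepsilon^2/(m-1)\}^n\le n^{a/2}$. By the Cauchy--Schwarz inequality,
$$\E_{F_1}|\check G(y_n)-F_0^m(y_n)|\le n^{-a/4}\sqrt{m/n}=o(\varepsilon).$$
The MSE under $F_1$ is therefore $\gtrsim\varepsilon^2$, which proves the claim.

\end{document}
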